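# American Put and Call Prices Determine the State Price Density in Smooth Local Volatility Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The state price density (SPD) is obtained by differentiating European option prices twice, but options on single stocks and on futures are mostly American. We prove that, within the class of local volatility models, the out-of-the-money American Put and Call prices of all strikes and maturities, quoted at one date, determine the volatility and hence the SPD. The volatility is a function of time and log-price. It is assumed to be bounded above and below and uniformly Hölder of parabolic order $m>4$. The interest and dividend rates are known nonnegative constants, and nothing is assumed to be small. The proof shows that the early exercise premium is a strict contraction of the European price surface in a weighted supremum norm. For $n$ quotes with Gaussian errors on a specified random design, the minimax exponent for the SPD on compact sets is $m/(2m+7)$, the same as for European quotes.

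*Keywords and Phrases:* American option, state price density, local volatility, inverse problem, free boundary, minimax rate

*JEL classification:* C14, C58, G13

Consider an asset with price $S_t$, where $S_0=1$, interest rate $r\ge0$ and dividend rate $q\ge0$. If $P(K,T)$ and $C(K,T)$ are the prices of the European Put and Call with strike $K$ and expiry $T$, then the SPD is

$$f_T(K)=e^{rT}\frac{\partial^2P(K,T)}{\partial K^2}=e^{rT}\frac{\partial^2C(K,T)}{\partial K^2}\tag{1}$$

(Breeden and Litzenberger, 1978). The same prices determine the local volatility (Dupire, 1994). Yatchew and Härdle (2006) turned (1) into a constrained regression estimator. Hlávka and Pešta (2006) fitted Puts and Calls jointly, with the second equality in (1) as a constraint.

The American Put and Call have the prices

$$\sup_{\zeta\le T}\mathbb E\,e^{-r\zeta}(K-S_\zeta)_+\qquad\text{and}\qquad\sup_{\zeta\le T}\mathbb E\,e^{-r\zeta}(S_\zeta-K)_+,\tag{2}$$

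where $\zeta$ runs over stopping times. When $r,q>0$, both equalities in (1) fail for these prices. Options deep in the money are exercised at once, so the Put curve is affine at one end of the strike range and the Call curve at the other. Joint use of Puts and Calls then raises a question that comes before estimation: do the two together identify the SPD?

In practice the early exercise premium is bounded (Melick and Thomas, 1997), or it is computed in a trial model and subtracted (Tian, 2011). Burkovska et al. (2018) study the error of such a conversion numerically. Achdou (2005) analyses least squares calibration of a local volatility to American prices, and De Marco and Henry-Labordère (2017) derive an algorithm from short-time asymptotics. Exact inversion results exist for perpetual options in time-homogeneous models (Alfonsi and Jourdain, 2009; Ekström and Hobson, 2011). The preprint arXiv:2612.43699 treats the different question of whether some calibrated model exists. We know of no uniqueness theorem for finite maturities, $r,q>0$ and a general volatility depending on time and price.

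We prove such a theorem, together with a two-sided Lipschitz bound between the American and European price surfaces. Section 1 introduces the model and gives estimates for the exercise boundary and for the paths that avoid it. Section 2 contains the main results, and Section 3 applies them to noisy quotes. Standard tools are listed in Appendix A, and all proofs are in Appendix B.

## 1 Local Volatility Models

We take the longest maturity as the unit of time. We write $X_t=\log S_t$ and $k=\log K$, and $a=\sigma^2/2$ is half the local variance.

**Definition 1.1 (Model Class).** Fix a noninteger $m>4$ and $L\ge2$. The class $\mathcal A$ consists of the functions $a:\mathbb R^2\to[1/L,\infty)$ whose parabolic Hölder norm of order $m$ is at most $L$. In this norm a derivative in $t$ counts as two derivatives in $x$. In model $a$,

$$dX_t=\{r-q-a(t,X_t)\}\,dt+\sqrt{2a(t,X_t)}\,dW_t,\qquad X_0=0.$$

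Only the values of $a$ for $0\le t\le1$ affect the prices. We denote by $p_a(t,\cdot)$ the density of $X_t$ multiplied by $e^{-rt}$, so that $f_T(K)=e^{rT}p_a(T,\log K)/K$.

The letters $c,C,\gamma$ denote positive constants that may change from line to line. Unless stated otherwise, they and the constants implied by $\lesssim$ depend only on $r,q,m,L$.

**Definition 1.2 (Price Surfaces).** For $0<T\le1$, let $A_a(T,k)$ be the price of the American Put if $k\le0$ and of the American Call if $k>0$. Let $E_a(T,k)$ be the corresponding European price. The early exercise premium is $\Pi_a=A_a-E_a$.

For two models $a_1,a_2$ we write $A_1,E_1,p_1$ and so on. By Put–Call parity, $w=E_1-E_2$ equals both the difference of the European Put prices and the difference of the European Call prices, at every strike. These prices are annihilated by Dupire's operator

$$\mathcal D_a=\partial_t-a(\partial_{xx}-\partial_x)+(r-q)\partial_x+q,$$

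and applying $\partial_{xx}-\partial_x$ to them gives $e^xp_a$. Hence

$$w_{xx}-w_x=e^x(p_1-p_2),\qquad \mathcal D_{a_2}w=(a_1-a_2)e^xp_1.\tag{3}$$

Theorems A.1 and A.4 give

$$0\le A_a\lesssim e^{k/2-ck^2/T},\qquad 0\le E_a\lesssim\sqrt T\,e^{k/2-ck^2/T}.\tag{4}$$

**Definition 1.3 (Weighted Norm).** For $\lambda>0$ and $M\ge1$, put

$$\omega(t,x)=\exp\Big(\frac x2-\frac{\lambda x^2}{t}+Mt\Big),\qquad\|w\|=\sup_{0<t\le1,\ x\in\mathbb R}\frac{|w(t,x)|}{\omega(t,x)}.$$

We always take $\lambda\le c/2$ with $c$ from (4), so all price surfaces have finite norm. Different values of $M$ give equivalent norms.

**Lemma 1.1 (Slope of the Density).** *Let $p=p_a$ with $a\in\mathcal A$, and let $N(t,x)=|x|/t+t^{-1/2}$. For $0<t\le2$,*

$$|p_x/p|\lesssim N,\qquad\text{and}\qquad p_x/p\ge c|x|/t-Ct^{-1/2}\quad\text{if }x\le0.$$

Bounds of the first kind go back to Sheu (1991).

### 1.1 Exercise Boundary

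Assume $r>0$ and fix an American Put with expiry $T$ and log-strike $k$. Let $u(t,x)$ be its value at time $t$ when $X_t=x$. For $\tau=T-t\in(0,2]$, put

$$v=u-e^k+e^x,\qquad\Delta=e^{-x}v_x,\qquad\rho(\tau)=\sqrt{\tau\log(20/\tau)},\qquad V(\tau)=\rho(\tau)/\tau.$$

Note that $\rho'\ge c$ on $(0,2]$. Let $x_*=k$ if $r\ge q$, and let $x_*=k+\log(r/q)$ if $r<q$.

**Lemma 1.2 (Position of the Boundary).** *The exercise region at time $t$ is a half-line $\{x\le b(t)\}$. For a constant $c_0>0$,*

$$x_*-C\rho(\tau)\le b(t)\le\min\{x_*,\ k-4c_0\rho(\tau)\}.\tag{5}$$

*Moreover $0\le\Delta\le1$, and*

$$1-\Delta\lesssim e^{-c(x-k)^2/\tau}\quad(x\ge k),\qquad\Delta\lesssim\tau+e^{-c(x-k)^2/\tau}\quad(x\le k).\tag{6}$$

*For each $d>0$ there is $c_d>0$ such that $\Delta\ge c_d$ for $x\ge k+d$ and $\Delta\ge c_d\,q\tau$ for $x\ge x_*+d$.*

**Lemma 1.3 (Speed of the Boundary).** *The function $b$ is locally Lipschitz before expiry, and $|b'(t)|\lesssim V(\tau)$.*

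The scale $\rho$ is known from Barles et al. (1995) and Chevalier (2005). De Angelis and Stabile (2019) give general criteria for Lipschitz stopping boundaries. We need the rate at which the Lipschitz constant grows near expiry, uniformly over $\mathcal A$.

### 1.2 Survival Probability

Let $r>0$, $k\le0$ and $T\le1$. Take the boundary $b$ from model $a_2$, but let $X$ follow model $a_1$. Define

$$h(t,x)=\mathbb P\{X_s>b(s)\text{ for all }0\le s<t\mid X_t=x\},\qquad h_*=h(T,k).$$

**Lemma 1.4 (Survival at the Strike).** *We have $h_*\ge c$. If $0<t<T$ and $|x-k|\le2c_0\rho(\tau)$, then $|h(t,x)-h_*|\lesssim\tau^\gamma$.*

For $r\ge q$ the boundary ends exactly at $(T,k)$, so one might expect $h_*=0$. The logarithm in (5) prevents this, because it keeps the boundary outside the range of the law of the iterated logarithm.

## 2 Comparison of American and European Prices

**Theorem 2.1 (Pointwise Comparison).** *There are $c_*\in(0,1]$ and $\gamma,\lambda_0>0$, depending only on $r,q,m,L$, with the following property. For each $\lambda\in(0,\lambda_0]$ there is $C_\lambda$ such that, for all $M\ge1$, $a_1,a_2\in\mathcal A$ and $(T,k)\in(0,1]\times\mathbb R$,*

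$$(A_1-A_2)(T,k)\ \ge\ h_*\,(E_1-E_2)(T,k)-C_\lambda M^{-\gamma}\,\|E_1-E_2\|\,\omega(T,k)\tag{7}$$

*for some $h_*\in[c_*,1]$.*

The proof exercises the option in the first model by the rule that is optimal in the second. The resulting gain is an integral of $a_1-a_2$ against the option's gamma, as in El Karoui et al. (1998). We then substitute (3) for $a_1-a_2$ and integrate by parts. Gamma solves the adjoint of Dupire's equation, so what remains is a point mass at $(T,k)$ and an integrable remainder at earlier maturities.

**Theorem 2.2 (Contraction).** *Let $0<\lambda\le\lambda_0$ and let $M$ be large enough. For all $a_1,a_2\in\mathcal A$,*

$$\|\Pi_1-\Pi_2\|\le(1-c_*/2)\,\|E_1-E_2\|,$$

*and therefore*

$$\frac{c_*}2\,\|E_1-E_2\|\le\|A_1-A_2\|\le2\,\|E_1-E_2\|.\tag{8}$$

**Corollary 2.3 (Uniqueness).** *If $a_1,a_2\in\mathcal A$ and $A_1=A_2$ on $(0,1]\times\mathbb R$, then $a_1=a_2$ on $[0,1]\times\mathbb R$. In particular, the two models have the same SPD at every maturity $T\le1$.*

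Since $L$ and the unit of time are arbitrary, the two models need not be close to each other or to a constant volatility.

**Corollary 2.4 (Stability).** *Let $a_1,a_2\in\mathcal A$ and $\delta=\sup|A_1-A_2|$. For each $\varepsilon\in(0,1/2)$ and each compact $\mathcal K\subset(0,1]\times\mathbb R$,*

$$\sup|E_1-E_2|\le C_\varepsilon\,\delta^{1-\varepsilon},\qquad\sup_{\mathcal K}\big(|p_1-p_2|+|a_1-a_2|\big)\le C_{\varepsilon,\mathcal K}\,\delta^{\frac m{m+2}-\varepsilon}.$$

*Remark 2.1.* Suppose the market follows $a\in\mathcal A$ and the premium is computed in a trial model $a_0\in\mathcal A$. The converted surface $A_a-\Pi_{a_0}$ has error $\Pi_a-\Pi_{a_0}$. By Theorem 2.2, it is closer to the true European surface than $E_{a_0}$ is, by a fixed factor in the weighted norm. The converted surface need not come from a model in $\mathcal A$, so we make no claim about iterating this step.

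## 3 Application to Noisy Option Prices

**Definition 3.1 (American Call and Put Option Model).** We observe

$$Y_i=A_a(T_i,k_i)+e_i,\qquad i=1,\dots,n,$$

with unknown $a\in\mathcal A$, under these assumptions:

i) the design points are independent, $\log T_i$ is uniform on $[-\log n,0]$, and, given $T_i$, the ratio $k_i/\sqrt{T_i}$ is uniform on $[-\log n,\log n]$;

ii) the error vector is independent of the design and has law $N(0,\boldsymbol\Sigma)$, where the eigenvalues of $\boldsymbol\Sigma$ lie in a fixed compact subset of $(0,\infty)$.

We use a multiresolution criterion of the kind studied by Nemirovski (2000). For a rectangle $I$ with sides parallel to the axes, let $n_I$ be the number of design points in $I$. Put

$$\Lambda(a')=\max_{I:\,n_I\ge1}\ n_I^{-1/2}\Big|\sum_{(T_i,k_i)\in I}\{Y_i-A_{a'}(T_i,k_i)\}\Big|.$$

Let $\hat a\in\mathcal A$ be a measurable choice with $\Lambda(\hat a)\le\inf_{\mathcal A}\Lambda+1$.

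**Theorem 3.1 (Minimax Exponent).** *Assume the model of Definition 3.1, and let $\mathcal K\subset(0,1]\times\mathbb R$ be a compact rectangle with nonempty interior. For every $\varepsilon>0$,*

$$\sup_{a\in\mathcal A}\mathbb P\Big\{\sup_{\mathcal K}\big(|p_{\hat a}-p_a|+|\hat a-a|\big)>n^{-\frac m{2m+7}+\varepsilon}\Big\}\longrightarrow0.$$

*There is $c>0$, depending also on $\mathcal K$ and the eigenvalue bounds, such that for large $n$ every estimator $\tilde p$ satisfies*

$$\sup_{a\in\mathcal A}\mathbb P\Big\{\sup_{\mathcal K}|\tilde p-p_a|\ge c\,n^{-\frac m{2m+7}}\Big\}\ge\frac12.$$

*Both statements remain true if $A$ is replaced by $E$ in the model and in the criterion.*

## 4 Conclusion

In smooth local volatility models, out-of-the-money American Puts and Calls determine the same SPD as their European counterparts. The two price surfaces are Lipschitz functions of each other in a weighted norm. For the design of Section 3, early exercise does not change the minimax exponent.

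The results concern one-factor diffusions with constant rates. They do not cover stochastic volatility, jumps or discrete dividends, and they do not describe which American surfaces are attainable. The two bounds in Theorem 3.1 differ by the factor $n^\varepsilon$, and we give no efficient algorithm for $\hat a$.

## A Used definitions and theorems

We use Schauder estimates and the maximum principle for strong solutions (Lieberman, 1996, Chapters IV and VII), as well as the following facts. All of them hold uniformly over $a\in\mathcal A$.

**Theorem A.1 (Transition Densities; Friedman, 1964; Aronson, 1968; Haussmann and Pardoux, 1986).**

(a) *For $0<t\le2$,*

$$t^{-1/2}e^{-Cx^2/t}\lesssim p_a\lesssim t^{-1/2}e^{-cx^2/t},\qquad|\partial_xp_a|\lesssim t^{-1}e^{-cx^2/t}.$$

*The same bounds hold from any starting point and time.*

(b) *Kill $X$ at a constant level. The killed density is bounded below when the elapsed time and the heights of both endpoints above that level range over a compact subset of $(0,\infty)$.*

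(c) *Consider a diffusion with bounded drift and with diffusion coefficient bounded above and below. It moves a distance $d$ within time $\tau\le2$ with probability at most $Ce^{-cd^2/\tau}$. It stays within distance $d$ of its start for time $2$ with probability at least $c_d>0$.*

(d) *Given $X_t=x$, the reversed path $\xi_s=X_{t-s}$ is a diffusion with generator $a\partial_{xx}+\beta\partial_x$, evaluated at time $t-s$, where*

$$\beta=2(ap_a)_x/p_a-(r-q-a).$$

**Theorem A.2 (American Put; Jaillet et al., 1990).** *The value $u$ is continuous, and the first time it equals the payoff is optimal. Before expiry, $u$ lies locally in the parabolic Sobolev spaces $W^{2,1}_j$, $j<\infty$, so $u_x$ is continuous. Before expiry the exercise region is $\{v=0\}$. With $g=re^k-qe^x$,*

$$\mathcal L_av:=v_t+a(v_{xx}-v_x)+(r-q)v_x-rv=g\,1_{\{v>0\}}\quad\text{a.e.},$$

*and $g\ge0$ on the exercise region.*

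Write $Q_\ell(t_0,x_0)=\{|t-t_0|<\ell^2,\ |x-x_0|<\ell\}$.

**Theorem A.3 (Local Estimate).** *Let $\ell\le1$. Let $\Omega=\mathbb R^2$, or let $\Omega=\{x>b(t)\}$ with $|b'|\le1/(100\ell)$ on the time range of $Q_{2\ell}$. Suppose that $\varphi$ is continuous on the closure of $Q_{2\ell}\cap\Omega$, vanishes on $\partial\Omega$, and solves*

$$\pm\varphi_t+a\varphi_{xx}+\beta\varphi_x=F\quad\text{in }Q_{2\ell}\cap\Omega,\qquad|\beta|\lesssim1/\ell.$$

*For any constant $\varphi_0$, put $H=\sup_{Q_{2\ell}\cap\Omega}(|\varphi-\varphi_0|+\ell^2|F|)$. Then $\varphi\in W^{2,1}_4(Q_\ell\cap\Omega)$ and $\varphi_x$ is continuous up to $\partial\Omega$. On $Q_\ell\cap\Omega$,*

$$|\varphi(t,x)-\varphi(t',x')|\lesssim\frac H\ell\big(|x-x'|+|t-t'|^{1/2}\big),\qquad\iint\big(|\varphi_t|+|\varphi_{xx}|\big)\lesssim\ell H.$$

The substitution $x\mapsto x-b(t)$ flattens the boundary and adds only a bounded drift. After rescaling, Theorem A.3 is the local $W^{2,1}_4$ regularity estimate for the Dirichlet problem, followed by Sobolev embedding (Lieberman, 1996, Chapter VII).

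**Theorem A.4 (Put–Call Symmetry; Schroder, 1999).** *The Call price at log-strike $k$ equals $e^k$ times the Put price at log-strike $-k$ in the model $a(t,-x)$ with $r$ and $q$ interchanged. This holds for both American and European options.*

## B Proofs

*Proof of Lemma 1.1.* Put $y=\int_0^xa(t,z)^{-1/2}dz$ and $P(t,y)=p(t,x)$. The forward equation becomes

$$P_t=P_{yy}+\mu P_y+\nu P,$$

where $|\mu|\lesssim1+|y|$ and $\mu_y,\nu,\nu_y$ are bounded.

On $y\le0$, let $\varphi=\alpha(t)|y|+\eta(t)$ with $\alpha>0$, and let $J=t(P_y-\varphi P)$. Differentiation gives

$$J_t-J_{yy}-\mu J_y-(\nu+\mu_y+t^{-1}-2\alpha)J=-tRP,\tag{9}$$

where

$$R=(\alpha'+2\alpha^2)|y|+\eta'+2\alpha\eta+(\alpha\mu-\nu_y-\mu_y\varphi).$$

The last bracket is at most $C_1(\alpha|y|+\alpha+|\eta|+1)$ in absolute value. Choose

$$\alpha=\frac{e^{\pm C_1t}}{2t},\qquad\eta=\pm\frac{De^{2C_1t}}{\sqrt t}.$$

Then $\pm(\alpha'+2\alpha^2)\ge C_1\alpha$ and $\pm(\eta'+2\alpha\eta)\ge|\eta|\{C_1+1/(2t)\}$. Hence $\pm R\ge0$ for large $D$. The zero-order coefficient in (9) is bounded.

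By Theorem A.1(a), $J$ is bounded and tends to zero as $t\downarrow0$, locally uniformly in $y<0$. Also $\pm J\le0$ on $y=0$ if $D$ is large. The Feynman–Kac formula now gives $\pm J\le0$ for all $y\le0$, because the associated diffusion exits through the corner $(0,0)$ with probability zero.

Thus $P_y/P$ lies between the two choices of $\varphi$. This proves the lemma for $x\le0$. For $x\ge0$, reflect $y$. □

*Proof of Lemma 1.2.* After translating $x$ and rescaling prices, we may assume $k=0$.

**i) Monotonicity.** Two paths started at $x<x'$ and driven by the same noise remain ordered, and their discounted price difference is a supermartingale. Hence

$$0\le u(t,x)-u(t,x')\le e^{x'}-e^x,$$

which means $0\le\Delta\le1$. Since $v\ge0$, the set $\{v(t,\cdot)=0\}$ is a half-line or empty.

**ii) Upper bound in (5).** Exercise after a fixed time $\theta\le\min(\tau,1)$. Put–Call parity and Theorem A.1(a) give

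$$v(t,x)\ge c\sqrt\theta\,e^{-Cx^2/\theta}-r\theta.$$

This is positive if $\theta\le\theta_1$ and $x^2\le c\theta\log(1/\theta)$, where $\theta_1$ is a small constant. Taking $\theta=\min(\tau,\theta_1)$ yields $b\le-4c_0\rho(\tau)$. Since $g\ge0$ on the exercise region, also $b\le x_*$.

**iii) Lower bound in (5).** On $x<x_*$ we have $\mathcal L_av\ge0$, $v\le1$ and $v(T,\cdot)=0$. So $v$ is at most the probability of reaching $x_*$, and

$$v\lesssim e^{-c(x_*-x)^2/\tau}.$$

Fix $\tau_0$, put $x_0=x_*-D\rho(\tau_0)$ with $D\ge2$, and consider the box $\{\tau\le\tau_0,\ |x-x_0|\le\sqrt{\tau_0}\}$. In this box $g\ge c\sqrt{\tau_0}$. Hence $\chi=c'\sqrt{\tau_0}\,(x-x_0)^2$ satisfies $\mathcal L_a\chi\le g$ if $c'$ is small.

On the sides of the box,

$$v\le C(\tau_0/20)^{cD^2}\le c'\tau_0^{3/2}=\chi$$

if $D$ is large. At expiry $v=0$. The maximum principle on $\{v>0\}$ gives $v\le\chi$ in the box, so $v(T-\tau_0,x_0)=0$.

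**iv) Bounds on $\Delta$.** In $\{v>0\}$, differentiating $\mathcal L_av=g$ gives

$$\Delta_t+(a\Delta_x)_x+(a+r-q)\Delta_x=-q(1-\Delta).\tag{10}$$

We have $\Delta=0$ on the exercise region. Away from $x=k$, the function $v$ has smooth terminal data and $\mathcal L_av$ is locally bounded. Local estimates therefore give $\Delta\to1_{\{x>k\}}$ at expiry for $x\ne k$. Consequently

$$1-\Delta(t,x)=\mathbb E\big[e^{-q(\zeta-t)};\ \tilde X_\zeta\le k\big].$$

Here $\tilde X$ is the diffusion associated with (10), and $\zeta$ is its exit time from $\{v>0\}$, capped at $T$.

For $x\ge k$, $1-\Delta$ is at most the probability of reaching $k$. For $x\le k$, $\Delta$ is at most that probability plus $q\tau$. For $x>x_*$, $\Delta$ is at least $1-e^{-q\tau}$ times the probability of staying above $x_*$. Theorem A.1(c) gives all the remaining claims. □

*Proof of Lemma 1.3.* Again let $k=0$. Use the coordinates $\tau$ and $y=\int_{x_*}^xa(T-\tau,z)^{-1/2}dz$. Write $U(\tau,y)=v$, and let $B(\tau)$ be the boundary in these coordinates. Then $-C\rho\le B\le0$, $U_y\ge0$, and

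$$\mathcal PU:=U_\tau-U_{yy}-\mu U_y+rU\ge-g,\qquad\text{with equality on }\{U>0\}.$$

On bounded ranges of $y$, the functions $\mu$ and $x(\tau,y)$ are Lipschitz, $|g_\tau|\le Cq$, and $cq\le-g_y\le Cq$.

We use the following consequence of the maximum principle. Suppose that $\tilde U\ge0$, that $\mathcal P\tilde U\ge-g$ on $\{U>0,\ y<R\}$, and that $\tilde U\ge U$ on $\{\tau=0,\ y\le R\}$ and on $\{y=R\}$. Then $\tilde U\ge U$ for $y\le R$.

Below, $\tilde\mu$ and $\tilde g$ denote values at the displaced point at which $U$ is evaluated. The constant $D$ is chosen large, and then $\varepsilon>0$ is any sufficiently small number. At a fixed distance from the strike and to the right of $x_*$, Schauder estimates bound $U$, $U_y$ and $U_\tau$ in Hölder norm up to $\tau=0$.

**i) Upper bound on $B'$.** Let

$$\tilde U=U(\tau+\varepsilon,\ y+\varepsilon\eta),\qquad\eta=De^{C_1\tau},$$

and choose $R$ so that $x(\tau,R)\ge1$. For large $C_1$ and $D$,

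$$\mathcal P\tilde U+g\ge(\tilde\mu-\mu+\varepsilon\eta')U_y+g-\tilde g\ge\varepsilon\{\eta'-C(1+\eta)\}U_y+q\varepsilon(c\eta-C)\ge0.$$

The initial inequality follows from $v\ge(e^x-1)_+$ and $x(\varepsilon,y+\varepsilon D)\ge x(0,y)$. Near $y=R$ we have $U_y\ge c$ and $|U_\tau|\le C$, which gives the lateral inequality. Hence $\tilde U\ge U$, and

$$B(\tau+\varepsilon)\le B(\tau)+C\varepsilon.\tag{11}$$

**ii) Lower bound on $B'$.** Let

$$\tilde U=\frac{1+\kappa\varepsilon}{(1-\varepsilon)^2}\,U\big((1-\varepsilon)^2\tau,\ (1-\varepsilon)y+\varepsilon\eta\big),\qquad\eta=De^{C_1\tau}\rho(\tau),$$

where $\kappa\ge0$ is chosen below. Take $C_1$ so that

$$|(1-\varepsilon)^2\tilde\mu-(1-\varepsilon)\mu|\le C_1\varepsilon(1+\eta).$$

We have $\eta'\ge C_1\eta+cD$. The terms containing $rU$ make a nonnegative contribution to $\mathcal P\tilde U$. For large $D$, therefore,

$$\mathcal P\tilde U+g\ge cD\varepsilon U_y+(1+\kappa\varepsilon)(g-\tilde g)-\kappa\varepsilon g,\qquad g-\tilde g\ge q\varepsilon(c\eta-Cy_+-C\tau).\tag{12}$$

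*Case $r\ge q$.* Take $\kappa=0$. If $y\le c'\eta$ with $c'$ small, then $g-\tilde g\ge0$. If $y>c'\eta$, the displaced point lies at least $cD\sqrt\tau$ above the strike. There $U_y\ge c$ by (6), so the first term in (12) dominates. In both situations $\mathcal P\tilde U\ge-g$.

Choose $R>0$ so small that $2U-yU_y\ge cy$ for $\tau=0$ and $0<y\le R$. Then $U(0,y)/y^2$ decreases on this interval, which gives the initial inequality. At $y=R$ we have $U_y\ge c$, and so

$$\tilde U-U=\varepsilon(2U-RU_y-2\tau U_\tau+\eta U_y)+o(\varepsilon)\ge\varepsilon(c-C\sqrt\tau+c\eta)+o(\varepsilon)\ge0,$$

uniformly in $\tau$.

*Case $r<q$.* Now $g=0$ at $y=0$, so $-g\ge cy_+-Cy_-$. On $\{U>0\}$ we have $y_-\le C\rho$. Choosing first $\kappa$ and then $D$ large makes (12) yield $\mathcal P\tilde U\ge-g$.

Choose $R>0$ so small that $x(\tau,2R)\le-c$. Then $U(0,y)=0$ for $y\le R$. Near $y=R$, Lemma 1.2 gives $U\ge c\tau$ and $U_y\le C\tau$, while $|U_\tau|\le C$. At $y=R$ it follows that $\tilde U\ge(1+\kappa\varepsilon)(U-C\varepsilon\tau)\ge U$ for large $\kappa$.

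In both cases $\tilde U\ge U$. So $U$ vanishes wherever $\tilde U$ does, and

$$B\big((1-\varepsilon)^2\tau\big)-B(\tau)\le\varepsilon\{\eta-B(\tau)\}\le C\varepsilon\rho(\tau).$$

Together with (11), this shows that $B$ is locally Lipschitz with $|B'|\lesssim V$. The same holds for $b=x(\tau,B)$. □

*Proof of Lemma 1.4.* Start the reversed diffusion $\xi$ of Theorem A.1(d) at $(t,x)$, where $\tau\ge0$ and $|x-k|\le2c_0\rho(\tau)$. Here $\rho(0)=0$. Then $1-h(t,x)$ is the probability that $\xi$ hits the boundary at a positive time.

Let $Z$ be the martingale part of $\xi$. Its quadratic variation grows at a bounded rate. While $\xi_s\le k\le0$, Lemma 1.1 shows that the drift of $\xi$ is at least $\nu-C(t-s)^{-1/2}$, where $\nu=c|k|/T$.

Consider the last time before $s$ at which $\xi\ge k$, or time zero if there is none. By (5), a hit at time $s$ requires

$$\sup_{s'\le s}\big\{|Z_s-Z_{s'}|+C\sqrt{s-s'}-\nu(s-s')\big\}\ge2c_0\rho(\tau+s).\tag{13}$$

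**i) Hits near expiry.** By the exponential martingale inequality, (13) holds for some $s$ with $\theta/2<\tau+s\le\theta$ with probability at most $Ce^{-c\log(20/\theta)}$. Summing over dyadic intervals gives

$$\mathbb P\{\text{a hit with }\tau+s\le\theta\}\lesssim\theta^\gamma.\tag{14}$$

In particular, $1-h\lesssim T^\gamma$.

**ii) Large drift.** Let $Z^*$ be the Hölder seminorm of $Z$ of order $1/4$. Its moments are bounded, by Kolmogorov's criterion. The left side of (13) is at most $C(1+Z^*)^{4/3}\nu^{-1/3}$.

For $\nu\ge1$, take $\theta=\nu^{-1/3}$. By Markov's inequality, a hit with $\tau+s>\theta$ has probability at most $C\nu^{-1/3}\theta^{-1/2}=C\nu^{-1/6}$. Combining this with step i), and writing $N_0=N(T,k)$, we obtain

$$1-h(t,x)\lesssim N_0^{-\gamma}.\tag{15}$$

**iii) Continuity.** We may assume that $\tau$ is small. If $N_0\ge\tau^{-1/8}/2$, apply (15) at $(t,x)$ and at $(T,k)$.

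Otherwise put $\theta=\tau^{1/4}$, so that $\theta\le T/4$. Define $h^\theta$ like $h$, but count only hits before calendar time $T-\theta$. After that time it solves $h^\theta_t=a_1h^\theta_{xx}+\beta h^\theta_x$, and $|\beta|\lesssim\theta^{-1/2}$ on $Q_{\sqrt\theta}(T,k)$. Theorem A.3 gives

$$|h^\theta(t,x)-h^\theta(T,k)|\lesssim\rho(\tau)\,\theta^{-1/2}.$$

By (14), $|h^\theta-h|\lesssim\theta^\gamma$ at both points. This proves the second claim.

**iv) Positivity.** If $N_0$ exceeds a large constant, (15) gives $h_*\ge1/2$. Otherwise $T\ge c$ and $|k|\le C$, and the drift of $\xi$ is bounded near $(T,k)$.

Since $\rho(\theta)/\sqrt\theta\to\infty$ as $\theta\downarrow0$, (14) provides a constant $\theta\le T/2$ with the following property. With probability at least $1/2$, the process started at $(T,k)$ has no hit up to time $\theta$ and satisfies $|\xi_\theta-k|\le c_0\rho(\theta)$.

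Before calendar time $T-\theta$, the boundary lies below the constant level $k-4c_0\rho(\theta)$. Also $X_0=0\ge k$. By Theorem A.1(a) and (b), $h(T-\theta,x)\ge c$ whenever $|x-k|\le c_0\rho(\theta)$. The Markov property gives $h_*\ge c/2$. □

*Proof of Theorem 2.1.* Put $w=E_1-E_2$. The symmetry of Theorem A.4 replaces $w$ by $e^xw(t,-x)$. This has the same norm, because $\omega(t,x)=e^x\omega(t,-x)$. It therefore suffices to treat Puts with $k\le0$, for arbitrary $r,q\ge0$.

If $r=0$, the American and European Puts have the same price, and (7) holds with $h_*=1$. So let $r>0$. Take $u,\Delta,b$ from model $a_2$, and take $h,h_*$ from Section 1.2. Put

$$\Omega=\{x>b(t)\},\qquad G=\Delta_x,\qquad\mathcal D=\mathcal D_{a_2},\qquad z=x-k.$$

In $\Omega$ we have $u_{xx}-u_x=e^xG$. Differentiating (10) gives

$$G_t+(a_2G)_{xx}+\{(a_2+r-q)G\}_x-qG=0,\tag{16}$$

which is the adjoint equation of $\mathcal D$.

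The function $hp_1$ is the discounted density of $X$ killed at $b$. Hence $h_t=a_1h_{xx}+\beta h_x$ in $\Omega$, where $|\beta|\lesssim N$ by Lemma 1.1. Since $b$ is locally Lipschitz, $h$ vanishes continuously on it for $0<t<T$.

**i) Local bounds.** Put

$$\Theta=e^{-cz^2/\tau}+\tau\,1_{\{-C\le z\le0\}},$$

where $c$ and $C$ may again change from line to line. Fix a centre $(t,x)$ with $0<t<T$. For a small constant $c_1$, let

$$\ell_0=\frac{c_1}{V},\qquad\ell=\frac{c_1}{2(V+N)}.$$

On $Q_{2\ell}$, the quantities $t,\tau,V,N$ are comparable to their values at the centre.

Apply Theorem A.3 to $\Delta$ at scale $\ell_0$, which Lemma 1.3 permits. Take $\varphi_0=1$ if $z>0$ and $\varphi_0=0$ otherwise. By (5) and (6),

$$|G|\lesssim V\Theta\quad\text{and}\quad\operatorname{osc}\Delta\lesssim\ell V\Theta\qquad\text{on }Q_{2\ell}\cap\Omega.\tag{17}$$

On this set $1-\Delta\lesssim\Theta/\tau\lesssim V\Theta/\ell$. Put $H=\sup_{Q_{2\ell}\cap\Omega}|h-h_*|$. Theorem A.3 at scale $\ell$, applied to $\Delta$ and to $h$, gives on $Q_\ell\cap\Omega$

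$$\iint|G_x|\lesssim\ell^2V\Theta,\qquad|h_x|\lesssim H/\ell,\qquad\iint\big(|h_t|+|h_{xx}|\big)\lesssim\ell H.\tag{18}$$

If $|z|\le c_0\rho(\tau)$, Lemma 1.4 gives $H\lesssim\tau^\gamma$. Otherwise $H\le1$ and $e^{-cz^2/(2\tau)}\lesssim\tau^\gamma$. After decreasing $\gamma$ to absorb logarithms, we have in both cases

$$VH\Theta\lesssim\tau^\gamma\Phi,\qquad\Phi=\tau^{-1/2}e^{-cz^2/\tau}+1_{\{-C\le z\le0\}}.\tag{19}$$

**ii) A suboptimal exercise rule.** Let $X$ follow model $a_1$, and let $\zeta$ be its hitting time of $b$, capped at $T$. Note that $X_0>b(0)$. For $t_2<T$, Itô's formula and (3) give

$$\mathbb E\,e^{-r(\zeta\wedge t_2)}u(\zeta\wedge t_2,X_{\zeta\wedge t_2})-A_2(T,k)=\int_0^{t_2}\!\!\int_b^\infty(a_1-a_2)e^xG\,hp_1=\int_0^{t_2}\!\!\int_b^\infty hG\,\mathcal Dw.$$

Integrability follows from (6) and (17). As $t_2\uparrow T$, the expectation tends to the value of exercising at $\zeta$ in model $a_1$. This value is at most $A_1(T,k)$. Thus

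$$(A_1-A_2)(T,k)\ge\lim_{t_2\uparrow T}\int_0^{t_2}\!\!\int_b^\infty hG\,\mathcal Dw.\tag{20}$$

**iii) Integration by parts.** Integrate over $\Omega\cap\{t_1<t<t_2\}$, where $t_1>0$. For test functions $\varphi$ vanishing near $b$, equation (16) says

$$\iint\big\{G\varphi_t+(a_2G)_x\varphi_x+(a_2+r-q)G\varphi_x+qG\varphi\big\}=\Big[\int G\varphi\,dx\Big]_{t_1}^{t_2}.$$

This identity extends to $\varphi=hw$. Indeed, $hw=O(x-b)$, so a cutoff in a thin strip along $b$ leaves the first derivatives of $\varphi$ bounded, while $G$ and $G_x$ are integrable. The Gaussian decay in (17) and (18) handles $x\to\infty$.

Now use

$$h\,\mathcal Dw=\mathcal D(hw)-w(\mathcal D-q)h+2a_2h_xw_x.$$

Integrate once by parts in $x$ in the terms containing $(hw)_{xx}$ and $h_xw_x$. The result is

$$\iint hG\,\mathcal Dw=\Big[\int hGw\,dx\Big]_{t_1}^{t_2}-\iint w\big\{G(\mathcal D-q)h+2(a_2Gh_x)_x\big\}-\int_{t_1}^{t_2}(a_2Gh_xw)(t,b(t))\,dt.\tag{21}$$

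The bracket at $t_1$ tends to zero as $t_1\downarrow0$, by (4) and (17). At $t_2$ we use three facts:

- $\int_b^\infty G\,dx=1$;
- $\int|G|\,|h-h_*|\,dx\lesssim\tau^\gamma$, by (17) and (19);
- $\int|G|(|z|+\tau)\,dx\lesssim V\tau$, by (17).

Since $w$ is bounded and is Lipschitz near $(T,k)$, the bracket at $t_2$ tends to $h_*w(T,k)$.

Let $\mathcal R$ be the measure on $\{0<t<T\}$ that has density $|G(\mathcal D-q)h+2(a_2Gh_x)_x|$ in $\Omega$ and mass $|a_2Gh_x|\,dt$ on the boundary. By (20) and (21),

$$(A_1-A_2)(T,k)\ge h_*w(T,k)-\|w\|\int\omega\,d\mathcal R.\tag{22}$$

**iv) The remainder.** By (17) and (18), $\mathcal R(Q_\ell)\lesssim\ell VH\Theta$. Using (19) and decreasing $\gamma$ once more, we get

$$\ell^{-3}\mathcal R(Q_\ell)\lesssim\tau^\gamma\Big(\frac1\tau+\frac1t+\frac{x^2}{t^2}\Big)\Phi.$$

On $Q_\ell$, the function $x^2/t$ varies by a bounded amount, and $\ell^2\le\tau/2$. So $\sup_{Q_\ell}\omega\lesssim e^{M\tau/2}\omega(t,x)$, with a constant independent of $M$. Each point lies in $Q_\ell(t,x)$ for a set of centres of area at least $c\ell^3$, all with comparable $\ell$. By Fubini's theorem,

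$$\int\omega\,d\mathcal R\lesssim\int_0^T\!\!\int_{\mathbb R}e^{M\tau/2}\,\omega(t,x)\,\tau^\gamma\Big(\frac1\tau+\frac1t+\frac{x^2}{t^2}\Big)\Phi\,dx\,dt.\tag{23}$$

Substituting $k=x-z$ gives

$$\frac{x^2}t-\frac{k^2}T=\frac{x^2\tau}{tT}+\frac{2xz-z^2}T\ge\frac{x^2\tau}{2tT}-\frac{3z^2}\tau.$$

If $z\le0$, then $x^2\ge k^2$ because $k\le0$, and the term $3z^2/\tau$ can be dropped. For $\lambda\le\lambda_0$ with $\lambda_0$ small, the Gaussian part of $\Phi$ absorbs $e^{z/2+3\lambda z^2/\tau}$. Therefore

$$\frac{\omega(t,x)}{\omega(T,k)}\,\Phi\lesssim e^{-M\tau}e^{-\lambda x^2\tau/(2tT)}\,\Phi,$$

with a smaller $c$ in the $\Phi$ on the right. Moreover,

$$\frac{x^2}{t^2}\,e^{-\lambda x^2\tau/(4tT)}\le\frac{4T}{\lambda t\tau}=\frac4\lambda\Big(\frac1t+\frac1\tau\Big).$$

Hence the right side of (23), divided by $\omega(T,k)$, is at most

$$C_\lambda\int_0^Te^{-M\tau/2}\,\tau^\gamma\Big(\frac1\tau+\frac1t\Big)\int_{\mathbb R}e^{-\lambda x^2\tau/(4tT)}\,\Phi\,dx\,dt.$$

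For $t\ge T/2$, we have $1/t\le1/\tau$ and the inner integral is bounded. This range contributes at most

$$C_\lambda\int_0^\infty e^{-M\tau/2}\tau^{\gamma-1}d\tau\le C_\lambda M^{-\gamma}.$$

For $t<T/2$, the inner integral is at most $C_\lambda\sqrt{t/T}$. This range contributes at most $C_\lambda T^\gamma e^{-MT/4}\le C_\lambda M^{-\gamma}$.

Inserting these bounds in (22) proves (7). Lemma 1.4 gives $h_*\ge c_*$. □

*Proof of Theorem 2.2.* Choose $M$ with $C_\lambda M^{-\gamma}\le c_*/2$. Subtracting $w=E_1-E_2$ from both sides of (7) gives

$$\Pi_1-\Pi_2\ge-(1-c_*)|w|-\tfrac12c_*\|w\|\,\omega\ge-(1-c_*/2)\,\|w\|\,\omega.$$

Interchanging the models gives the opposite bound. Since $\|w\|<\infty$, the triangle inequality yields (8). □

*Proof of Corollary 2.3.* By (8), $w=0$. The second identity in (3) and $p_1>0$ give $a_1=a_2$ for $0<t\le1$. Continuity extends this to $t=0$. □

*Proof of Corollary 2.4.* By (4),

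$$|A_1-A_2|\lesssim\delta^{1-\varepsilon}e^{\varepsilon k/2-\varepsilon ck^2/T}.$$

Take $\lambda=\min(\lambda_0,\varepsilon c/2)$. Then $\|A_1-A_2\|\le C_\varepsilon\delta^{1-\varepsilon}$. Since $\omega$ is bounded, (8) proves the first claim.

Schauder estimates for Dupire's equation bound the Hölder norm of $w$ of order $m+2$ near $\mathcal K$. By interpolation, the derivatives of $w$ of parabolic order at most two are bounded on $\mathcal K$ by a constant times $(\sup|w|)^{m/(m+2)}$. Since $p_1$ is bounded below on $\mathcal K$, (3) gives

$$\sup_{\mathcal K}\big(|p_1-p_2|+|a_1-a_2|\big)\le C_{\mathcal K}\,(\sup|w|)^{m/(m+2)}.\tag{24}$$

The second claim follows. □

*Proof of Theorem 3.1.* In this proof, constants may also depend on $\mathcal K$ and on the eigenvalue bounds.

**i) Upper bound.** Rectangles cut out at most $n^4$ nonempty subsets of the design. By the Gaussian tail bound and the Vapnik–Chervonenkis inequality, the following two statements hold with probability tending to one, uniformly in $a$:

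- $\Lambda(a)\lesssim\sqrt{\log n}$;
- for every $I$, the ratio $n_I/n$ is within $C\sqrt{(\log n)/n}$ of the design probability of $I$.

On this event,

$$\Big|\sum_{(T_i,k_i)\in I}(A_{\hat a}-A_a)(T_i,k_i)\Big|\lesssim\sqrt{n_I\log n}\qquad\text{for all }I.\tag{25}$$

Fix a small $\lambda$, and then $M$ with $C_\lambda M^{-\gamma}\le c_*/16$. Let $w=E_{\hat a}-E_a$. If $\|w\|<n^{-1/2}\log n$, the claim follows from (24), so assume the contrary.

Choose $(T,k)$ with $\delta:=|w(T,k)|\ge\|w\|\,\omega(T,k)/2$. By (4), $\|w\|\lesssim\sqrt Te^{-ck^2/(2T)}$. For large $n$ it follows that

$$T\ge4/n,\qquad k^2/T\le C\log n,\qquad\delta\ge\|w\|\,n^{-C\lambda}\ge n^{-2/3},\tag{26}$$

where $C$ does not depend on $\lambda$.

Put $I_\ell=[T-\ell^2T,\ T]\times[k-\ell\sqrt T,\ k+\ell\sqrt T]$. On $I_{1/\log n}$, the ratio $\omega/\omega(T,k)$ tends to one uniformly. So $|w|\le\|w\|\,\omega\le3\delta$ there.

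Rescale $I_{1/2}$ to a fixed rectangle. By Schauder estimates, applied to the two Put prices if $k\le0$ and to the two Call prices otherwise, $w$ then has bounded Hölder norm of order $m+2$. Let

$$\ell=\min\{\delta^{1/(m+2)},\ 1/\log n\}.$$

After $I_\ell$ is rescaled to a fixed rectangle, $w/\delta$ has bounded supremum and bounded seminorm of order $m+2$. Its Lipschitz constant is therefore bounded. Hence $w$ has constant sign and $|w|\ge\delta/2$ on $I=I_{c\ell}$.

Apply (7) at each point of $I$, ordering the two models so that their European difference is positive. It shows that $A_{\hat a}-A_a$ has constant sign on $I$, with absolute value at least

$$c_*\delta/2-3c_*\delta/16\ge c_*\delta/4.$$

By (26), $I$ lies in the support of the design and has design probability at least $c\ell^3/\log^2n$. Since $\ell^3\ge n^{-1/3}$, we get $n_I\ge cn\ell^3/\log^2n$. Now (25) gives $\delta^2\ell^3\lesssim(\log n)^3/n$, so

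$$\delta\lesssim n^{-(m+2)/(2m+7)}\log^3n.$$

Combine this with (26) and (24), and take $\lambda$ small in terms of $\varepsilon$.

**ii) Lower bound.** Let $\ell=n^{-1/(2m+7)}$. Place $J\asymp\ell^{-3}$ disjoint cylinders $Q_\ell(t_j,x_j)$ in the interior of $\mathcal K$. Let $\psi\ne0$ be smooth and compactly supported in $Q_1(0,0)$. For $\theta\in\{0,1\}^J$, add

$$\kappa\,\ell^{m+2}\sum_j\theta_j\,\psi\Big(\frac{t-t_j}{\ell^2},\frac{x-x_j}\ell\Big)$$

to the European Put surface of the model $a\equiv1$, and call the result $P_\theta$. The perturbation has Hölder norm $O(\kappa)$ of order $m+2$.

Solving $\mathcal D_{a_\theta}P_\theta=0$ for $a_\theta$ gives a function within $O(\kappa)$ of $1$ in the norm of order $m$. So $a_\theta\in\mathcal A$ if $\kappa$ is small. By uniqueness for Dupire's equation, $P_\theta$ is the Put surface of $a_\theta$. By (3), the densities belonging to distinct $\theta$ differ by at least $c\kappa\ell^m$ in the supremum norm on $\mathcal K$.

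The right inequality in (8) shows that the American surfaces of these models differ uniformly by at most $C\kappa\ell^{m+2}$. The Kullback–Leibler divergence between any two of the $2^J$ laws of the data is therefore at most

$$C\kappa^2n\ell^{2m+4}\le C\kappa^2J.$$

For small $\kappa$, Fano's inequality gives the lower bound.

For European quotes, (7) and (8) hold trivially with $E$ in place of $A$, so the same proof applies. □

## References

Achdou, Y. (2005). An inverse problem for a parabolic variational inequality arising in volatility calibration with American options. *SIAM Journal on Control and Optimization 43*, 1583–1615.

Alfonsi, A. and B. Jourdain (2009). Exact volatility calibration based on a Dupire-type Call–Put duality for perpetual American options. *Nonlinear Differential Equations and Applications 16*, 523–554.

Aronson, D. G. (1968). Non-negative solutions of linear parabolic equations. *Annali della Scuola Normale Superiore di Pisa 22*, 607–694.

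Barles, G., J. Burdeau, M. Romano, and N. Samsoen (1995). Critical stock price near expiration. *Mathematical Finance 5*, 77–95.

Breeden, D. and R. Litzenberger (1978). Prices of state-contingent claims implicit in option prices. *Journal of Business 51*, 621–651.

Burkovska, O., M. Gass, K. Glau, M. Mahlstedt, W. Schoutens, and B. Wohlmuth (2018). Calibration to American options: numerical investigation of the de-Americanization method. *Quantitative Finance 18*, 1091–1113.

Chevalier, E. (2005). Critical price near maturity for an American option on a dividend-paying stock in a local volatility model. *Mathematical Finance 15*, 439–463.

De Angelis, T. and G. Stabile (2019). On Lipschitz continuous optimal stopping boundaries. *SIAM Journal on Control and Optimization 57*, 402–436.

De Marco, S. and P. Henry-Labordère (2017). Local volatility from American options. *Risk*.

Dupire, B. (1994). Pricing with a smile. *Risk 7*, 18–20.

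Ekström, E. and D. Hobson (2011). Recovering a time-homogeneous stock price process from perpetual option prices. *Annals of Applied Probability 21*, 1102–1135.

El Karoui, N., M. Jeanblanc-Picqué, and S. Shreve (1998). Robustness of the Black and Scholes formula. *Mathematical Finance 8*, 93–126.

Friedman, A. (1964). *Partial Differential Equations of Parabolic Type.* Englewood Cliffs: Prentice-Hall.

Haussmann, U. G. and E. Pardoux (1986). Time reversal of diffusions. *Annals of Probability 14*, 1188–1205.

Hlávka, Z. and M. Pešta (2006). Constrained general regression in pseudo-Sobolev spaces with application to option pricing. SFB 649 Discussion Paper 2006-069.

Jaillet, P., D. Lamberton, and B. Lapeyre (1990). Variational inequalities and the pricing of American options. *Acta Applicandae Mathematicae 21*, 263–289.

Lieberman, G. M. (1996). *Second Order Parabolic Differential Equations.* Singapore: World Scientific.

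Melick, W. R. and C. P. Thomas (1997). Recovering an asset's implied PDF from option prices: an application to crude oil during the Gulf crisis. *Journal of Financial and Quantitative Analysis 32*, 91–115.

*Model-free fundamental theorems with European and American options.* Preprint, arXiv:2612.43699.

Nemirovski, A. (2000). Topics in non-parametric statistics. In *Lectures on Probability Theory and Statistics (Saint-Flour, 1998).* Berlin: Springer.

Schroder, M. (1999). Changes of numeraire for pricing futures, forwards, and options. *Review of Financial Studies 12*, 1143–1163.

Sheu, S.-J. (1991). Some estimates of the transition density of a nondegenerate diffusion Markov process. *Annals of Probability 19*, 538–561.

Tian, Y. S. (2011). Extracting risk-neutral density and its moments from American option prices. *Journal of Derivatives 18*(3), 17–34.

Yatchew, A. and W. Härdle (2006). Nonparametric state price density estimation using constrained least squares and the bootstrap. *Journal of Econometrics 133*, 579–599.
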